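# Bounded Generators of Mixing Diffusions in RKHS: The Role of Irreversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

The generator of a diffusion is a differential operator, yet it may act boundedly on a reproducing kernel Hilbert space (RKHS). If the kernel is also characteristic, the Fokker–Planck equation becomes a linear ordinary differential equation with a bounded coefficient, and no information about the law of the state is lost. We ask whether this can happen for a mixing diffusion. We rule it out for deterministic flows, for reversible diffusions, and for generators with compact resolvent. Nevertheless, it happens in every dimension $n\ge2$. Any polynomial drift can be changed outside a prescribed ball so that the diffusion mixes exponentially fast and its generator is bounded on the RKHS of a smooth universal kernel. The law of such a diffusion evolves by bi-Lipschitz maps in a metric for weak convergence, and no two initial laws merge faster than one fixed exponential rate. The generator cannot be learned in operator norm, but sparse estimates of it give stable forecasts.

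## 1. Introduction

Kernel mean embeddings represent the law of a Markov process by a curve $\mu_t$ in an RKHS. The curve solves $\dot\mu_t=\mathcal A\mu_t$, where $\mathcal A$ is the embedded Perron–Frobenius generator, and $\mathcal A$ can be estimated from data (Klus et al., 2020). This description is simplest when $\mathcal A$ is bounded. It is complete when the kernel is *characteristic*, meaning that distinct laws have distinct embeddings.

Hou et al. (2023) study sparse learning of $\mathcal A$ from $\beta$-mixing trajectories. Their Theorem 5 states that $\mathcal A$ is bounded if the RKHS is invariant and the covariance operator is invertible. The proof uses a bounded inverse. Covariance operators are compact, so the argument covers only finite-dimensional spaces, whose kernels are never characteristic. This leads to our question.

> *Can a mixing diffusion have a bounded generator on the RKHS of a characteristic kernel?*

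To our knowledge, the question has not been addressed. Ikeda et al. (2022) give conditions for strong continuity of the semigroup of a flow. Philipp et al. (2024) prove that suitable Gaussian RKHSs are invariant for Ornstein–Uhlenbeck processes. Colbrook et al. (2026) characterize invariance, compactness and self-adjointness of Koopman operators at a fixed lag. Kostic et al. (2024) regard the unboundedness of the generator as the main difficulty in learning it, and estimate its resolvent instead.

The closest ideas come from linear chaos, where analytic families of eigenvectors show that a small piece of spectrum can span a dense subspace (Godefroy & Shapiro, 1991; Desch et al., 1997). Ji & Weber (2010) apply this principle to heat semigroups on noncompact symmetric spaces, where the diffusion escapes to infinity. We use the same principle, along with vectors of exponential type (see Pesenson, 2000) and exponential weights (Agmon, 1982). The new difficulty is to obtain enough bounded eigenfunctions for a process that keeps returning to the origin.

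We make three contributions. (a) We give obstructions that exclude the usual model systems, whatever the kernel. (b) We prove a criterion on the drift and use it to answer the question affirmatively in every dimension $n\ge2$, which is optimal. (c) We determine what a bounded generator implies for learning.

Section 2 fixes definitions and Section 3 gives the obstructions. The criterion appears in Section 4, the main result in Section 5, and the learning results in Section 6. Proofs are in the appendices.

## 2. RKHS and Uniform Kernels

Consider a non-explosive SDE on $\mathbb R^n$ with smooth coefficients,
$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dB_t,\qquad L=b\cdot\nabla+\tfrac12\sum_{i,j}(\sigma\sigma^\top)_{ij}\partial_i\partial_j .
$$
Write $\mathcal K_tf(x)=\mathbb E[f(X_t)\mid X_0=x]$, and let $\nu_t$ be the law of $X_t$ when $X_0\sim\nu$. We write $C_0$ for the continuous functions vanishing at infinity, and $C_b^\infty$ for the functions that are bounded together with all their derivatives. The following is a standing assumption.

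**Assumption 1.** *The kernel $\kappa$ is continuous and $\sup_x\kappa(x,x)\le B_\kappa<\infty$.*

Let $\mathcal H$ be its RKHS, $\phi(x)=\kappa(x,\cdot)$, and $\mu_\nu=\int\phi\,\mathrm d\nu$. The kernel is *universal* if $\mathcal H$ is a dense subspace of $C_0$. Universal kernels are characteristic.

**Definition 1.** *The kernel is* uniform *for the SDE if $\mathcal K_t\mathcal H\subseteq\mathcal H$ for all $t\geq0$ and $\|\mathcal K_t-\mathrm{id}\|\to0$ as $t\to0$, in the operator norm on $\mathcal H$.*

Equivalently, $\mathcal K_t=e^{t\mathcal A^\star}$ on $\mathcal H$ for a bounded operator $\mathcal A$. In that case $\mu_{\nu_t}=e^{t\mathcal A}\mu_\nu$.

**Definition 2.** *The SDE is* exponentially mixing *with rate $\rho>0$ if it has a stationary law $\Pi$ and there is a locally bounded $\mathcal V\in L^1(\Pi)$ such that, for all $x$ and $t\geq0$,*
$$
\|(\delta_x)_t-\Pi\|_{TV}\le \mathcal V(x)e^{-\rho t},\qquad \mathcal K_t\mathcal V\le C\mathcal V .
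$$

The $\beta$-coefficients used by Hou et al. (2023) then satisfy $\beta(s)=O(e^{-\rho s})$ whenever the initial law integrates $\mathcal V$.

## 3. Three Obstructions

If $\Pi$ is a stationary law, let $L_\Pi$ denote the generator of $\mathcal K_t$ on $L^2(\Pi)$. The next result is proved in Appendix A.

**Theorem 1.** *Let $\kappa$ be uniform and put $\Lambda=\|\mathcal A\|$. In each of the following cases, $\kappa$ is not characteristic.*

*(a) $\sigma\equiv0$, $b\not\equiv0$, and the flow exists for all $t\in\mathbb R$.*

*(b) $\sigma\not\equiv0$ and the process is reversible with respect to a probability law $\Pi$ of full support. Here $\mathcal H$ lies in the spectral subspace of $L_\Pi$ for $[-\Lambda,0]$.*

*(c) There is a stationary law $\Pi$ of full support and $L_\Pi$ has compact resolvent. Here $\dim\mathcal H<\infty$.*

This covers all three examples of Hou et al. (2023). The Duffing oscillator falls under (a), and the quadruple well under (b) and (c). For the scalar Ornstein–Uhlenbeck process, the spectral subspaces in (b) consist of polynomials, so every uniform kernel is constant.

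The Gaussian RKHS is invariant for this last process (Philipp et al., 2024, Corollary 2.3), and its stationary covariance operator is injective. Thus "invertible" cannot be weakened to "injective" in Theorem 5 of Hou et al. (2023).

A nondegenerate diffusion on $\mathbb R$ with a stationary law is reversible. Part (b) therefore answers our question negatively for such diffusions.

## 4. A Criterion in Terms of the Drift

From now on $\sigma=\sqrt2\,I$, so that $L=\Delta+b\cdot\nabla$.

A transient example shows the mechanism. For $b(x)=2\tanh x$ on $\mathbb R$, the function $e^{ikx}/\cosh x$ is an eigenfunction with eigenvalue $-1-k^2$. Averaging over $|k|\le1$ gives the uniform kernel
$$
\kappa(x,y)=\frac{\sin(x-y)}{(x-y)\cosh x\,\cosh y}.
$$
It is universal because, for any finite measure $\nu$, the Fourier transform of $\nu/\cosh$ is analytic and hence determined by its values on $[-1,1]$.

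We extend this mechanism to drifts that point outward only on average along rays. A function has *angular degree* at most $d$ if it agrees on each sphere $\{|x|=r\}$ with a polynomial of degree at most $d$. The polynomial may depend on $r$.

**Assumption 2.** *$b=\nabla\Phi+q$ with $\nabla\Phi,q\in C_b^\infty$. The function $\Phi$ has finite angular degree, and the components of $q$ have angular degree at most $d$.*

**Theorem 2.** *For $n\ge2$ there is a constant $C(n,d)$ such that the following hold under Assumption 2.*

*(a) If $\liminf_{|x|\to\infty}\Phi(x)/|x|>C(n,d)\|q\|_\infty$, there is a uniform universal kernel. It is smooth, and all its derivatives belong to $C_0(\mathbb R^n\times\mathbb R^n)$.*

*(b) If $\limsup_{|x|\to\infty}\Phi(x)/|x|<-C(n,d)\|q\|_\infty$, no uniform kernel is characteristic.*

See Appendix B for the proof. The constant does not depend on $\Phi$, so $\Phi$ may oscillate strongly. This freedom makes (a) compatible with mixing.

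## 5. Mixing Diffusions with Bounded Generators

Our main result is proved in Appendix C.

**Theorem 3.** *Let $n\ge2$, let $b_0$ be any polynomial vector field on $\mathbb R^n$, and let $R>0$. There are drifts $b^+,b^-\in C_b^\infty$, both equal to $b_0$ on $\{|x|\le R\}$, such that both SDEs*
$$
\mathrm dX_t=b^\pm(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t
$$
*are exponentially mixing and the following hold.*

*(a) For $b^+$ there is a uniform universal kernel, with the smoothness stated in Theorem 2(a).*

*(b) For $b^-$ no uniform kernel is characteristic.*

The drift $b^+$ works like an Archimedes screw. Its gradient part pushes outward on average along every ray, but contains tightly wound channels. A much weaker tangential field carries the state inward along these channels. Motion against an average force is familiar from Brownian ratchets (Reimann, 2002). Here mixing comes from the channels, while the eigenfunctions come from the outward averages.

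The system in (a) satisfies Assumptions 1, 2 and 4 of Hou et al. (2023), their coefficient bounds, and the invariance in their Assumption 3. The conclusion of their Theorem 5 is therefore attainable with a universal kernel. By (b), trajectories observed inside a ball cannot decide in general whether such a kernel exists.

Let $\mathrm{MMD}(\nu,\nu')=\|\mu_\nu-\mu_{\nu'}\|_{\mathcal H}$, and let $\|\cdot\|_{TV}$ be the total mass of the variation measure.

**Corollary 1.** *In Theorem 3(a), put $\Lambda=\|\mathcal A\|$. Then $\mathrm{MMD}$ metrizes weak convergence of probability laws, and for all laws $\nu,\nu'$ and all $t\geq0$,*
$$
e^{-\Lambda t}\,\mathrm{MMD}(\nu,\nu')\le \mathrm{MMD}(\nu_t,\nu'_t)\le e^{\Lambda t}\,\mathrm{MMD}(\nu,\nu').
$$
*In particular, $\|\nu_t-\nu_t'\|_{TV}\ge B_\kappa^{-1/2}e^{-\Lambda t}\,\mathrm{MMD}(\nu,\nu')$.*

Recovering an initial law from a later one is thus Lipschitz stable in this metric, although the equation is uniformly parabolic. Moreover, any two distinct compactly supported initial laws merge at an exponential rate between $\rho$ and $\Lambda$. For reversible diffusions, the pairs constructed in the proof of Theorem 1(b) merge at arbitrarily large rates.

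## 6. Sparse Learning of a Bounded Generator

Take the system and kernel of Theorem 3(a), and let $C_{XX}=\int\phi\otimes\phi\,\mathrm d\Pi$. Let $\mathrm d^{(2)}\phi(x)\in\mathcal H$ represent the functional $f\mapsto Lf(x)$. For finitely many points $x_i$, weights $z_i\ge0$ and $\varepsilon>0$, define
$$
\widehat C=\sum_i z_i\,\phi(x_i)\otimes\phi(x_i),\qquad
\widehat{\mathcal A}_\varepsilon=\Big(\sum_i z_i\,\mathrm d^{(2)}\phi(x_i)\otimes\phi(x_i)\Big)(\widehat C+\varepsilon\,\mathrm{id})^{-1}.
$$
This is the estimator of Hou et al. (2023) for known coefficients, with the same weights in both factors. Appendix D proves the following.

**Theorem 4.** *Let $\rho$ be a mixing rate and $\Lambda=\|\mathcal A\|$.*

*(a) Every compact operator $T$ satisfies $\|\mathcal A-T\|\ge\rho$.*

*(b) For every dataset, $\|\widehat{\mathcal A}_\varepsilon\|\le\Lambda$. If the initial law is $\nu=h\Pi$ with $h\in L^2(\Pi)$, then*
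$$
\big\|e^{t\widehat{\mathcal A}_\varepsilon}\mu_\nu-\mu_{\nu_t}\big\|_{\mathcal H}\le(e^{\Lambda t}-1)\,\|h\|_{L^2(\Pi)}\sqrt{\varepsilon/4+\|\widehat C-C_{XX}\|}.
$$

By (a), no finite-rank estimator converges to $\mathcal A$ in operator norm. The bound in (b) compares the forecast with the true law and contains no negative power of $\varepsilon$.

Consider $m$ equally weighted states sampled $s$ apart, and let $m\beta(s)<\delta<1$. Theorem 3 of Hou et al. (2023), applied to $\kappa^2$, gives
$$
\|\widehat C-C_{XX}\|\le \frac{B_\kappa}{\sqrt m}\left(1+\sqrt{2\log\frac1{\delta-m\beta(s)}}\right)
$$
with probability at least $1-\delta$.

The dataset can also be sparsified. Discard $x$ when a retained $x'$ satisfies $\kappa(x,x')^2>\gamma\,\kappa(x,x)\kappa(x',x')$, and replace $\phi(x)\otimes\phi(x)$ by its projection onto $\phi(x')\otimes\phi(x')$. The weights stay nonnegative. By Pythagoras' theorem, the last bound increases by at most $B_\kappa\sqrt{1-\gamma^2}$.

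## 7. Conclusions

An exponentially mixing diffusion can have a bounded generator on the RKHS of a universal kernel. For nondegenerate noise this requires irreversibility, a noncompact resolvent and dimension at least two. It is compatible with any polynomial dynamics on a ball.

Theorem 2 does not classify all drifts, and our kernel depends on the drift and has no closed form. It remains to find computable kernels of this kind, and to determine how close $\|\mathcal A\|$ can be to the mixing rate.

## References

Agmon, S. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

Colbrook, M., Moldenhauer, R., Philipp, F. M., Schaller, M., and Worthmann, K. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208, 2026.

Desch, W., Schappacher, W., and Webb, G. F. Hypercyclic and chaotic semigroups of linear operators. *Ergodic Theory and Dynamical Systems*, 17, 1997.

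Godefroy, G. and Shapiro, J. H. Operators with dense, invariant, cyclic vector manifolds. *Journal of Functional Analysis*, 98, 1991.

Hou, B., Sanjari, S., Dahlin, N., Bose, S., and Vaidya, U. Sparse learning of dynamical systems in RKHS: An operator-theoretic approach. In *ICML*, PMLR 202, 2023.

Ikeda, M., Ishikawa, I., and Schlosser, C. Koopman and Perron–Frobenius operators on reproducing kernel Banach spaces. arXiv:2203.12231, 2022.

Ji, L. and Weber, A. Dynamics of the heat semigroup on symmetric spaces. *Ergodic Theory and Dynamical Systems*, 30, 2010.

Klus, S., Nüske, F., and Hamzi, B. Kernel-based approximation of the Koopman generator and Schrödinger operator. *Entropy*, 22(7):722, 2020.

Kostic, V. R., Lounici, K., Halconruy, H., Devergne, T., and Pontil, M. Learning the infinitesimal generator of stochastic diffusion processes. arXiv:2405.12940, 2024.

Meyn, S. P. and Tweedie, R. L. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Advances in Applied Probability*, 25(3):518–548, 1993.

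Pesenson, I. A sampling theorem on homogeneous manifolds. *Transactions of the AMS*, 352, 2000.

Philipp, F., Schaller, M., Worthmann, K., Peitz, S., and Nüske, F. Invariance of Gaussian RKHSs under Koopman operators of stochastic differential equations with constant matrix coefficients. arXiv:2405.14429, 2024.

Reimann, P. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361, 2002.

Simon-Gabriel, C.-J., Barp, A., Schölkopf, B., and Mackey, L. Metrizing weak convergence with maximum mean discrepancies. *Journal of Machine Learning Research*, 24, 2023.

## A. Proof of Theorem 1

It suffices to find a nonzero finite signed measure of total mass zero that annihilates $\mathcal H$. Its normalized positive and negative parts then have the same embedding. Spaces are complexified when needed.

**(a)** Let $x(t)$, $t\in\mathbb R$, be a nonconstant orbit. For $f\in\mathcal H$ we have $f(x(t))=(e^{t\mathcal A^\star}f)(x(0))$. This also holds for $t<0$, since both the flow and $e^{t\mathcal A^\star}$ are groups. The function is bounded on $\mathbb R$ and extends to an entire function of exponential type at most $\Lambda$. By the Paley–Wiener theorem, its Fourier transform is supported in $[-\Lambda,\Lambda]$.

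Choose a real Schwartz function $h\ne0$ whose transform vanishes near this interval. If the orbit has minimal period $T$, require also that $\widehat h(2\pi j/T)\ne0$ for some integer $j$. The image of $h(t)\,\mathrm dt$ under the orbit map is nonzero, has mass zero, and annihilates $\mathcal H$.

In (b) and (c), the inclusion $\iota:\mathcal H\to L^2(\Pi)$ is bounded and injective. Differentiating $\mathcal K_t\iota=\iota e^{t\mathcal A^\star}$ gives $L_\Pi\iota=\iota\mathcal A^\star$.

**(b)** For every $j$ we have $\|L_\Pi^j\iota f\|\le\|\iota\|\Lambda^j\|f\|_{\mathcal H}$. The spectral theorem places $\iota f$ in the stated subspace, which also contains the constants.

For $f\in C_c^\infty$, stationarity gives $-\langle L_\Pi f,f\rangle=\frac12\int|\sigma^\top\nabla f|^2\,\mathrm d\Pi$. Taking $f=\zeta(x)e^{i\xi\cdot x}$ with a suitable cutoff $\zeta$ and large $\xi$ shows that $L_\Pi$ is unbounded. Hence some real $h\ne0$ is orthogonal to the subspace, and $h\Pi$ is the required measure.

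**(c)** Choose a circle $|\lambda|=\Lambda'>\Lambda$ that avoids the spectrum of $L_\Pi$. On it, $(\lambda-L_\Pi)^{-1}\iota=\iota(\lambda-\mathcal A^\star)^{-1}$. Integration shows that the finite-rank Riesz projection of this circle fixes $\iota\mathcal H$. Thus $\dim\mathcal H<\infty$, and any $\dim\mathcal H+2$ points support a measure of the required kind. ∎

## B. Proof of Theorem 2

For (a), we show that observables of a fixed exponential type are dense. A measure that annihilates them annihilates the low-frequency eigenfunctions. Analytic continuation extends this to high frequencies, and a contour integral then forces the measure to vanish.

### B.1. From Observables to a Kernel

Let $\mathcal D$ be $\Delta$ plus a first-order operator with $C_b^\infty$ coefficients. Interior elliptic regularity and Sobolev embedding give, for each multi-index $\alpha$, constants $C,J$ independent of $x$ such that
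$$
|\partial^\alpha u(x)|\le C\sum_{j=0}^J\|\mathcal D^ju\|_{L^2(B(x,1))}.\tag{1}
$$
Let $\mathcal E_\Lambda$ consist of the smooth $f$ such that $L^jf\in C_0$ for all $j\ge0$ and $\sup_j\Lambda^{-j}\|L^jf\|_\infty<\infty$.

**Lemma 1.** *If $\mathcal E_\Lambda$ is dense in $C_0$, the conclusion of Theorem 2(a) holds.*

*Proof.* Choose real $f_1,f_2,\ldots\in\mathcal E_\Lambda$ with dense span, scaled so that $\|L^jf_i\|_\infty\le2^{-i}\Lambda^j$. Put
$$
\psi_{ij}=(2\Lambda)^{-j}L^jf_i,\qquad \kappa(x,y)=\sum_{i\ge1,\,j\ge0}\psi_{ij}(x)\psi_{ij}(y).
$$
By (1), $\partial^\alpha\psi_{ij}\in C_0$ and $\|\partial^\alpha\psi_{ij}\|_\infty\le C_\alpha2^{-i-j}$. This gives the claimed smoothness and decay.

The RKHS consists of the sums $\sum c_{ij}\psi_{ij}$ with $c\in\ell^2$, under the quotient norm. It is therefore a dense subspace of $C_0$. Since $L\psi_{ij}=2\Lambda\psi_{i,j+1}$, the operator $L$ maps $\mathcal H$ into itself with norm at most $2\Lambda$. For $f\in\mathcal H$, the function $u=e^{tL}f$ solves $\partial_tu=Lu$ and has bounded derivatives on bounded time intervals. Itô's formula gives $e^{tL}f=\mathcal K_tf$. ∎

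### B.2. Weighted Spaces

Write $r=|x|$ and $u=\sum_{\ell\ge0}u_\ell$, where $u_\ell$ is a spherical harmonic of degree $\ell$ on each sphere. We say that $u_\ell$ lies in *sector* $\ell$.

A *weight* is a sequence $w$ of continuous real functions $w_\ell(r)$ with $|w_{\ell+1}-w_\ell|\le6n^2$. Define
$$
\|u\|_w^2=\sum_\ell\|e^{w_\ell}u_\ell\|_{L^2}^2,\qquad [u]_w^2=\sum_\ell\|e^{w_\ell}\nabla u_\ell\|_{L^2}^2 .
$$
Let $Y(w)$ be the Hilbert space of $u\in H^1_{\rm loc}$ for which both are finite.

A partial derivative maps sector $\ell$ into sectors $\ell\pm1$. Multiplication by a function $h$ of angular degree at most $d'$ changes the sector by at most $d'$. Summing over the possible shifts gives, for every weight,
$$
\|hu\|_w\le(2d'+1)e^{6n^2d'}\|h\|_\infty\|u\|_w,\qquad
\|q\cdot\nabla u\|_w\le D\|q\|_\infty[u]_w,\tag{2}
$$
where $D=(2d+3)e^{6n^2(d+1)}$.

Fix $0<\tau\le K$. With $m=\max(\ell,1)$, set
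$$
\chi_\ell(r)=n^2\min\Big\{2m,\frac{m^2}{Kr}\Big\}.
$$
This expression is $4n^2$-Lipschitz in $m$. Hence the following are weights:
$$
w^0_\ell=\chi_\ell-\tau r,\qquad w^\circ_\ell=2n^2m-\tau r,\qquad w^1_\ell=2n^2m+\chi_\ell-\tau r,\qquad w^*_\ell=2n^2m .
$$
All four lie between $-\tau r$ and $4n^2m$, and
$$
Y(w^1)\subseteq Y(w^\circ)\subseteq Y(w^0),\qquad Y(w^*)\subseteq Y(w^\circ).\tag{3}
$$
The space $Y(w^\circ)$ does not depend on $K$, which lets us compare different frequencies.

### B.3. Right Inverses for the Helmholtz Operator

**Lemma 2.** *Let $\lambda=-k^2$ and $K=|k|\ge\tau$. There are a constant $C_n$, depending only on $n$, and a linear map $V$ such that*
$$
(\lambda-\Delta)Vg=g,\qquad K\|Vg\|_w+[Vg]_w\le C_n\tau^{-1}\|g\|_w\tag{4}
$$
*in each of the following cases.*

*(i) $|\operatorname{Im}k|>\tau/4$ and $w=w^*$. Here $V$ is the resolvent on $L^2$.*

*(ii) $|\operatorname{Im}k|<\tau/2$ and $w\in\{w^0,w^1\}$. The same $V$ serves both weights.*

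*Proof.* **(i)** For $t\ge0$,
$$
|t^2-k^2|\ge K|\operatorname{Im}k|,\qquad |t^2-k^2|^2=(t^2-K^2)^2+4t^2(\operatorname{Im}k)^2 .
$$
Plancherel's theorem gives $K\|Vg\|_{L^2}\le4\tau^{-1}\|g\|_{L^2}$ and $\|\nabla Vg\|_{L^2}\le2\tau^{-1}\|g\|_{L^2}$. The resolvent preserves sectors and $w^*$ does not depend on $r$, so (4) follows.

**(ii)** It suffices to construct $u=Vg$ in each sector, with constants independent of $\ell$. Put $a=m/(2K)$ and $B=B(0,a)$. We solve a boundary value problem in $B$ and an initial value problem outside it.

*Inside $B$.* Norms in this step are those of $L^2(B)$. Consider the form
$$
\mathfrak b(u)=\|\nabla u\|^2+a^{-1}\int_{\partial B}|u|^2 .
$$
The divergence theorem gives
$$
a\int_{\partial B}|u|^2=n\|u\|^2+2\operatorname{Re}\int_B\bar u\,x\cdot\nabla u.\tag{5}
$$
Thus $\mathfrak b(u)\ge(n-1)a^{-2}\|u\|^2$. In sector $\ell$, the angular derivatives also give $\mathfrak b(u)\ge\ell^2a^{-2}\|u\|^2$. Together these yield $\mathfrak b(u)\ge4K^2\|u\|^2$.

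Since $|\lambda|=K^2$, the Lax–Milgram theorem gives a unique solution in sector $\ell$ of
$$
(\lambda-\Delta)u=g\ \text{ in }B,\qquad \partial_ru=-u/a\ \text{ on }\partial B .
$$
Put $\tilde u=e^{-\tau r}u$ and $\Gamma=\|e^{-\tau r}g\|$. Testing with $e^{-2\tau r}u$ and taking real parts gives
$$
\tfrac12\mathfrak b(\tilde u)\le\mathfrak b(\tilde u)-(\tau^2+K^2)\|\tilde u\|^2\le\Gamma\|\tilde u\|.
$$
Using also (5) and $a^{-1}\le2K$, we obtain
$$
\|\tilde u\|\le\frac{\Gamma}{2K^2},\qquad\|\nabla\tilde u\|\le\frac\Gamma K,\qquad\int_{\partial B}|\tilde u|^2\le\frac{n\Gamma^2}{K^3}.\tag{6}
$$
On $B$, the function $w_\ell+\tau r$ is constant. Since $K\ge\tau$, (6) proves the part of (4) coming from $B$.

*Outside $B$.* Put $v(r)=r^{(n-1)/2}u(r\,\cdot)$ and $G(r)=r^{(n-1)/2}g(r\,\cdot)$. These take values in the spherical harmonics of degree $\ell$, whose $L^2(S^{n-1})$ norm we denote by $|\cdot|$. The equation becomes
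$$
v''+k^2v=c_\ell r^{-2}v-G,\qquad c_\ell=(\ell+\tfrac n2-1)^2-\tfrac14,\qquad |c_\ell|\le n^2m^2 .
$$
Solve it for $r>a$, taking $v(a)$ and $v'(a)=\frac{n-3}{2a}v(a)$ from the inner solution. The resulting $u$ solves $(\lambda-\Delta)u=g$ on $\mathbb R^n$, and its definition does not involve $w$.

Define $y\geq0$ by
$$
y^2=|v'+ikv|^2+|v'-ikv|^2=2|v'|^2+2K^2|v|^2 .
$$
Since $(v'\pm ikv)'=\pm ik(v'\pm ikv)+v''+k^2v$, almost everywhere
$$
y'\le\Big(\frac\tau2+\frac{n^2m^2}{Kr^2}\Big)y+\sqrt2\,|G| .
$$
For $r>a$ we have $w_\ell'=-\tau-n^2m^2/(Kr^2)$. Hence $z=e^{w_\ell}y$ satisfies $z'\le-\frac\tau2z+\sqrt2e^{w_\ell}|G|$. The inequalities of Gronwall and Young give
$$
\|z\|_{L^2(a,\infty)}\le\tau^{-1/2}z(a)+2\sqrt2\,\tau^{-1}\|g\|_w .
$$
Below, $C$ depends only on $n$. We have $y(a)\le CK|v(a)|$, so (6) gives $z(a)\le CK^{-1/2}\|g\|_w$. Therefore $\|z\|_{L^2(a,\infty)}\le C\tau^{-1}\|g\|_w$.

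Finally, $m/r\le2K$ for $r>a$, and so
$$
\int_{|x|=r}\big(K^2|u|^2+|\nabla u|^2\big)=K^2|v|^2+\Big|v'-\frac{n-1}{2r}v\Big|^2+\frac{\ell(\ell+n-2)}{r^2}|v|^2\le Cy^2 .
$$
Multiplying by $e^{2w_\ell}$ and integrating proves the rest of (4). ∎

### B.4. Adding the Drift

Conjugation gives
$$
P:=e^{\Phi/2}Le^{-\Phi/2}=\Delta+q\cdot\nabla+W,\qquad W=-\tfrac12\Delta\Phi-\tfrac14|\nabla\Phi|^2-\tfrac12q\cdot\nabla\Phi .
$$
The function $W\in C_b^\infty$ has finite angular degree. By (2), $\|Wu\|_w\le D_W\|u\|_w$ with one constant $D_W$ for all weights.

Set $C(n,d)=12C_nD$. We can then choose $\tau>0$ with $\tau\ge4C_nD\|q\|_\infty$ such that
$$
\Phi\ge3\tau r-C\ \text{ in case (a)},\qquad \Phi\le-3\tau r+C\ \text{ in case (b)}.\tag{7}
$$
Choose $k_0\ge\tau$ with $\tau k_0\ge4C_n(D_W+1)$. The set $\{|\lambda|>k_0^2\}$ is the union of the open sets
$$
\mathcal O=\{-k^2:|k|>k_0,\ |\operatorname{Im}k|>\tau/4\},\qquad
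\mathcal S=\{-k^2:|k|>k_0,\ |\operatorname{Im}k|<\tau/2\},
$$
and $\mathcal S$ is connected.

Fix $\lambda_0\in\mathcal S$, and take $K$ and $V$ from Lemma 2(ii) at $\lambda_0$. For $|\lambda-\lambda_0|<1$ put
$$
Q_\lambda=q\cdot\nabla+W-(\lambda-\lambda_0),\qquad\text{so that}\quad\lambda-P=\lambda_0-\Delta-Q_\lambda .
$$
Give $Y(w)$ the norm $K\|\cdot\|_w+[\,\cdot\,]_w$. By (2) and (4), $\|VQ_\lambda\|\le\frac12$ on both $Y(w^0)$ and $Y(w^1)$. Thus $T_\lambda=(\mathrm{id}-VQ_\lambda)^{-1}$ is holomorphic in $\lambda$ and is given by the same Neumann series on both spaces. It satisfies
$$
(\lambda-P)T_\lambda h=(\lambda_0-\Delta)h.\tag{8}
$$

Call $g$ a *test function* if it is a polynomial times a smooth radial function of compact support. By (8), $u_\lambda=T_\lambda Vg$ solves $(\lambda-P)u_\lambda=g$ near $\lambda_0$. On $\mathcal O$, the same Neumann argument with Lemma 2(i) gives the holomorphic solution
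$$
u_\lambda=\big(\mathrm{id}-(\lambda-\Delta)^{-1}(q\cdot\nabla+W)\big)^{-1}(\lambda-\Delta)^{-1}g\in Y(w^*).\tag{9}
$$
By (3), all these solutions lie in $Y(w^\circ)$. A test function occupies finitely many sectors, and our weights lie between $-\tau r$ and $4n^2m$. Hence
$$
\|e^{-\tau r}u_\lambda\|_{L^2}\le C_g,\tag{10}
$$
uniformly in $\lambda$ and $\lambda_0$.

Every solution of $(\lambda-P)u=g$ is smooth, and (1) gives
$$
|\partial^\alpha u(x)|\le C(1+|\lambda|)^Je^{\tau|x|}\big(\|e^{-\tau r}u\|_{L^2}+\|g\|_{H^{2J}}\big).\tag{11}
$$

### B.5. Proof of Part (a)

Put $\Lambda=k_0^2+1$, and let $\nu$ be a finite signed measure that annihilates $\mathcal E_\Lambda$. By Lemma 1 and the Hahn–Banach theorem, it suffices to show that $\nu=0$.

Write $\langle u\rangle=\int e^{-\Phi/2}u\,\mathrm d\nu$. If $u$ solves $(\lambda-P)u=g$ and $e^{-\tau r}u\in L^2$, then (7) and (11) show that $e^{-\Phi/2}u$ and all its derivatives are $O(e^{-\tau r/2})$.

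For a holomorphic family of such solutions, these bounds are locally uniform in $\lambda$. Point values are locally uniform limits of local averages, so they are holomorphic too. By Morera's theorem, so is $\langle u_\lambda\rangle$.

**Step 1: eigenfunctions are annihilated.** Let $N_\lambda=\{u\in Y(w^\circ):Pu=\lambda u\}$, and call $\lambda$ *good* if $\langle\cdot\rangle$ vanishes on $N_\lambda$. Every $\lambda$ with $|\lambda|<\Lambda$ is good, since then $e^{-\Phi/2}N_\lambda\subseteq\mathcal E_\Lambda$.

Suppose the open unit disc about $\lambda_0\in\mathcal S$ contains a nonempty open set of good points. Take any $\lambda$ in this disc and any $u\in N_\lambda$. By (3), $h=u-VQ_\lambda u$ lies in $Y(w^0)$, and $(\lambda_0-\Delta)h=0$.

Each component $h_\ell$ solves the same equation. It lies in $Y(w^1)$, because $w^1_\ell-w^0_\ell$ is constant. By (3) and (8), $T_{\lambda'}h_\ell\in N_{\lambda'}$ throughout the disc. The holomorphic function $\lambda'\mapsto\langle T_{\lambda'}h_\ell\rangle$ vanishes on an open set, and hence on the whole disc.

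Now $u=\sum_\ell T_\lambda h_\ell$ in $Y(w^0)$. Applying (11) with $g=0$ to the remainders of this series gives $\langle u\rangle=0$. Thus the whole disc is good. Since $\mathcal S$ is connected and meets $\{|\lambda|<\Lambda\}$, every point of $\mathcal S$ is good.

**Step 2: a residue.** Fix a test function $g$ and put $\tilde g=e^{-\Phi/2}g$. By Step 1, all solutions $u\in Y(w^\circ)$ of $(\lambda-P)u=g$ have the same value $\langle u\rangle$ when $\lambda\in\mathcal S$. The local solutions on $\mathcal S$ and the solution (9) on $\mathcal O$ therefore define a single holomorphic function
$$
F(\lambda)=\langle u_\lambda\rangle,\qquad|\lambda|>k_0^2 .
$$
By (10) and (11), $F$ grows at most polynomially. Its Laurent series thus has only finitely many positive powers.

The function $f_\lambda=e^{-\Phi/2}u_\lambda\in C_0$ solves $(\lambda-L)f_\lambda=\tilde g$, so $(\lambda-L)(\lambda f_\lambda-\tilde g)=L\tilde g$. The maximum principle gives $\|\lambda f_\lambda-\tilde g\|_\infty=O(1/\lambda)$ as $\lambda\to+\infty$. Consequently $\lambda F(\lambda)\to\int\tilde g\,\mathrm d\nu$ along the positive axis. This limit is the Laurent coefficient of $\lambda^{-1}$, and so
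$$
\int\tilde g\,\mathrm d\nu=\frac1{2\pi i}\oint_{|\lambda|=\Lambda}F(\lambda)\,\mathrm d\lambda.\tag{12}
$$

**Step 3: the residue vanishes.** Divide the circle $|\lambda|=\Lambda$ into finitely many arcs, each contained in $\mathcal O$ or $\mathcal S$ and carrying one of the holomorphic solutions used to define $F$. With this piecewise choice, put $f=\frac1{2\pi i}\oint f_\lambda\,\mathrm d\lambda$.

We have $Lf_\lambda=\lambda f_\lambda-\tilde g$, and $\oint\lambda^j\,\mathrm d\lambda=0$ for $j\ge0$. Induction gives
$$
L^jf=\frac1{2\pi i}\oint\lambda^jf_\lambda\,\mathrm d\lambda .
$$
Thus $|L^jf|\le C\Lambda^je^{-\tau r/2}$, and $f\in\mathcal E_\Lambda$. The right side of (12) equals $\int f\,\mathrm d\nu=0$.

We have shown that $e^{-\Phi/2}\nu$ annihilates every test function. The Weierstrass theorem gives $\nu=0$. ∎

### B.6. Proof of Part (b)

The formal transpose $P^\top=\Delta-q\cdot\nabla+W-\operatorname{div}q$ has the same form as $P$. Section B.4 applies to it after increasing $k_0$.

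Take a real $k>k_0$ and put $\lambda=\lambda_0=-k^2$. The radial function $h(x)=\int_{S^{n-1}}\cos(k\,x\cdot\omega)\,\mathrm d\omega$ lies in $Y(w^1)$ and solves $\Delta h=\lambda h$. By (8), $u=T_\lambda h\neq0$ solves $P^\top u=\lambda u$. Taking its real or imaginary part, we may assume that $u$ is real.

Then $\varrho=e^{\Phi/2}u$ solves $L^\top\varrho=\lambda\varrho$. By (7) and (11), it decays exponentially together with its derivatives. For $f\in C_c^\infty$, differentiation in $t$ and integration by parts give
$$
\int(\mathcal K_tf)\,\varrho\,\mathrm dx=e^{\lambda t}\int f\varrho\,\mathrm dx .
$$
Bounded convergence extends this to all bounded continuous $f$. Taking $f=1$ shows that $\varrho$ has mass zero.

For a uniform kernel, the embedding $\mu$ of $\varrho\,\mathrm dx$ therefore satisfies $\mathcal A\mu=\lambda\mu$. If $k^2>\|\mathcal A\|$, then $\mu=0$. As in Appendix A, the kernel is not characteristic. ∎

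## C. Proofs of Theorem 3 and Corollary 1

We may assume that $R\ge1$. Let $0\le\zeta\le1$ be smooth and radial, equal to $1$ for $r\le R$ and to $0$ for $r\ge R+1$. Put $\omega=x/r$ and $d=\max(\deg b_0,1)$.

**A test for mixing.** Suppose $b\in C_b^\infty$, and suppose a smooth function $U\to\infty$ satisfies, outside a ball,
$$
b\cdot\nabla U\le-c<0,\qquad|\nabla U|\le C,\qquad|\Delta U|\le C/r.\tag{13}
$$
For small $\delta>0$, the function $\mathcal V=e^{\delta U}$ satisfies
$$
L\mathcal V=\delta\mathcal V\,(b\cdot\nabla U+\Delta U+\delta|\nabla U|^2)\le-c'\mathcal V+C'
$$
on $\mathbb R^n$, with $c'>0$. The transition densities are positive and continuous, so compact sets are small for the time-one chain.

Under these conditions, Theorem 6.1 of Meyn & Tweedie (1993) gives a stationary law $\Pi$ that integrates $\mathcal V$, with $\|(\delta_x)_t-\Pi\|_{TV}\le C\mathcal V(x)e^{-\rho t}$. Dynkin's formula gives $\mathcal K_t\mathcal V\le C\mathcal V$. Thus (13) implies exponential mixing.

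**The drift $b^-$.** Take $\Phi=-N(1-\zeta)r$ and $q=\zeta b_0$, with $N>C(n,d)\|q\|_\infty$. Theorem 2(b) applies, and (13) holds with $U=r$ at large radii.

**The drift $b^+$.** Choose a smooth $2\pi$-periodic curve $\xi(\theta)$ on $S^{n-1}$ that passes through every coordinate vector and its negative. This is possible because $n\ge2$.

For each $\omega$, the periodic function $\xi(\theta)\cdot\omega$ is nonconstant, so its derivative is negative somewhere. By compactness, there is $A>0$ such that
$$
h(\theta,\omega)=A\,\xi(\theta)\cdot\omega,\qquad z=\partial_\theta h
$$
satisfy $\min_\theta z(\theta,\omega)<-1$ for every $\omega$.

Take a smooth function of $z$ that is positive for $z<-1$ and zero otherwise, and divide it by its mean over $\theta$. This gives a smooth $\eta(\theta,\omega)\geq0$ with $\theta$-mean one and
$$
\eta\,(1+z)\le0.\tag{14}
$$
The function $p(\theta,\omega)=\int_0^\theta(\eta-1)\,\mathrm d\theta'$ is smooth and periodic.

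For parameters $N,M>0$, substitute $\theta=M\log r$ and define
$$
q_\infty=(\xi'\cdot\omega)\,\xi-(\xi\cdot\omega)\,\xi',\qquad v=Ne^{p/M}-\frac1M,\qquad U=re^{h/M}.
$$
Since $|\xi|=1$ and $\xi\cdot\xi'=0$,
$$
q_\infty\cdot\omega=0,\qquad q_\infty\cdot\nabla_Sh=z,\qquad|q_\infty|\le\|\xi'\|_\infty,
$$
where $\nabla_S$ is the gradient on the unit sphere.

Set $q=\zeta b_0+(1-\zeta)q_\infty$. It lies in $C_b^\infty$ and has angular degree at most $d$. Also $\|q\|_\infty\le\bar q$ for a constant $\bar q$ independent of $N$ and $M$. Fix $N>2C(n,d)\bar q$.

For any smooth function $v(\theta,\omega)$,
$$
\nabla(rv)=(v+M\partial_\theta v)\,\omega+\nabla_Sv.\tag{15}
$$
For our choices this yields
$$
\nabla(rv)=\Big(Ne^{p/M}\eta-\frac1M\Big)\omega+\frac NMe^{p/M}\nabla_Sp,\qquad
e^{-h/M}\nabla U=(1+z)\,\omega+\frac1M\nabla_Sh .
$$
Therefore
$$
e^{-h/M}\big(\nabla(rv)+q_\infty\big)\cdot\nabla U
=Ne^{p/M}\eta\,(1+z)-\frac1M+\frac N{M^2}e^{p/M}\,\nabla_Sp\cdot\nabla_Sh .
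$$
The first term on the right is nonpositive by (14), and the last is $O(M^{-2})$. Fix $M$ so large that
$$
v>N/2,\qquad\big(\nabla(rv)+q_\infty\big)\cdot\nabla U<0\tag{16}
$$
at every point $(\theta,\omega)$ of the compact manifold $S^1\times S^{n-1}$.

By (15), the inequalities (16) persist under small $C^1$ changes of $v$ on this manifold. We may thus replace $v$ by a polynomial $\tilde v$ in $(\cos\theta,\sin\theta,\omega)$. Set
$$
\Phi=(1-\zeta)\,r\,\tilde v(M\log r,\omega),\qquad b^+=\nabla\Phi+q .
$$
Then $b^+=b_0$ on the prescribed ball and Assumption 2 holds. Moreover, $\liminf\Phi/r\ge N/2>C(n,d)\|q\|_\infty$, so Theorem 2(a) supplies the kernel.

By (16) and compactness, $b^+\cdot\nabla U\le-c<0$ for $r\ge R+1$. By (15), $\nabla U$ is bounded and its derivatives are $O(1/r)$. After smoothing $U$ near the origin, we obtain (13). ∎

**Proof of Corollary 1.** The two-sided bound follows from $\mu_{\nu_t}=e^{t\mathcal A}\mu_\nu$ and $\|e^{\pm t\mathcal A}\|\le e^{\Lambda t}$. The last claim follows from $\|\phi(x)\|_{\mathcal H}\le B_\kappa^{1/2}$.

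The metrization property of universal kernels is known (Simon-Gabriel et al., 2023), and we recall the argument. Since $\mathcal H$ is dense in $C_0$, convergence in MMD implies vague convergence, which is weak convergence when the limit is a probability law. Conversely, weak convergence implies convergence in MMD because $\kappa$ is bounded and continuous. ∎

## D. Proof of Theorem 4

**(a)** Suppose $\|\mathcal A-T\|<\rho$. By analytic Fredholm theory, the spectrum of $\mathcal A^\star$ in $\{|\lambda|>\|\mathcal A-T\|\}$ consists of isolated eigenvalues of finite algebraic multiplicity. Choose $\rho'\in(\|\mathcal A-T\|,\rho)$ so that the circle $|\lambda|=\rho'$ avoids the spectrum. The Riesz subspace $\mathcal H'$ for its interior has finite codimension.

Let $f\in\mathcal H'$ satisfy $\int f\,\mathrm d\Pi=0$, and fix $x$. By mixing, $\int_0^\infty e^{-\lambda t}\mathcal K_tf(x)\,\mathrm dt$ is holomorphic for $\operatorname{Re}\lambda>-\rho$. For large $\operatorname{Re}\lambda$ it equals $\big((\lambda-\mathcal A^\star|_{\mathcal H'})^{-1}f\big)(x)$, which is holomorphic for $|\lambda|>\rho'$.

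These two domains cover $\mathbb C$ and have connected intersection. We obtain an entire function equal to $f(x)/\lambda+O(\lambda^{-2})$ at infinity, so $f(x)=0$ by Liouville's theorem. Hence $\dim\mathcal H'\le1$ and $\mathcal H$ is finite-dimensional. This contradicts universality.

**(b)** Since $L=\mathcal A^\star$ on $\mathcal H$, we have $\mathrm d^{(2)}\phi(x)=\mathcal A\phi(x)$. Put $E=\varepsilon(\widehat C+\varepsilon\,\mathrm{id})^{-1}$, so that $0\le E\le\mathrm{id}$. Then $\widehat{\mathcal A}_\varepsilon=\mathcal A(\mathrm{id}-E)$, which gives $\|\widehat{\mathcal A}_\varepsilon\|\le\Lambda$.

The spectral theorem gives $\|E\widehat CE\|\le\varepsilon/4$. Hence, for $\|f\|_{\mathcal H}\le1$,
$$
\|Ef\|^2_{L^2(\Pi)}=\langle Ef,C_{XX}Ef\rangle\le\varepsilon/4+\|\widehat C-C_{XX}\|=:\vartheta^2 .
$$
Since $\mathcal K_s$ is a contraction on $L^2(\Pi)$,
$$
|\langle f,E\mu_{\nu_s}\rangle|=\Big|\int(\mathcal K_sEf)\,h\,\mathrm d\Pi\Big|\le\vartheta\|h\|_{L^2(\Pi)} .
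$$
Duhamel's formula reads
$$
\mu_{\nu_t}-e^{t\widehat{\mathcal A}_\varepsilon}\mu_\nu=\int_0^te^{(t-s)\widehat{\mathcal A}_\varepsilon}\mathcal AE\mu_{\nu_s}\,\mathrm ds .
$$
The norm of the right side is at most $\vartheta\|h\|_{L^2(\Pi)}\int_0^t\Lambda e^{\Lambda(t-s)}\,\mathrm ds$, which is the stated bound. ∎
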